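# A product formula for the Wasserstein distance between the matrix $T$ and matrix normal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the row and column scale matrices govern the Wasserstein distance between the matrix $T$ distribution with $n$ degrees of freedom and its matrix normal limit. For $n\ge3$, the squared distance is within universal constant factors of $D_n(\Psi)D_n(\Sigma)$, where $D_n(\Psi)=\sum_i i\psi_i/(n+i)$ and $\psi_1\ge\psi_2\ge\cdots$ are the eigenvalues of $\Psi$. There is no restriction on the dimensions or the spectra. The upper bound comes from a representation of the matrix $T$ law as a sum over lattice paths with independent Student weights. For the quadratic distance we also find the exact leading constant, uniformly in the scales, whenever both dimensions are $o(n)$. Two examples are treated: (i) identity scales, and (ii) Student processes and random fields, for which the Brownian covariance is a critical case.

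## 1. Introduction

The $\nu\times d$ matrix $T$ distribution $\tau_n$ is the law of a matrix normal observation whose covariance on one side has been integrated against an inverse Wishart law [5, 7]. It has a degrees-of-freedom parameter $n$, a row scale $\Psi$ and a column scale $\Sigma$. As $n\to\infty$, it converges to the matrix normal law $\gamma$ with the same scales.

Several bounds quantify this convergence. Ouimet [14] obtained an asymptotic total variation bound of order $(\nu d)^{3/2}/n$ after matching covariances, and Jiang and Ma [10] studied the related problem for corners of Haar orthogonal matrices. Using Stein's method for the matrix normal law, Gaunt, Ouimet and Richards [6] proved the Wasserstein bound
$$W_1(\tau_n,\gamma)\le \frac{10}{\sqrt{1-2/n}}\,\frac{(\nu d)^2}{n}\,\|\Psi\|_2^{1/2}\|\Sigma\|_2^{1/2},\qquad n>2.\tag{1}$$
They expected the dimensional factor to be improvable, because the results of [11] give the order $\nu/n$ when $d=1$ and the scales are identities. For elliptical random vectors, Ansari and Rüschendorf [2] recently derived lower and upper bounds for $W_2$ that use the whole spectrum, and found numerically that the two are close. Their setting includes the case $d=1$, but the matrix $T$ law is not elliptical when $\nu,d\ge2$.

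Total variation is unaffected by $\Psi$ and $\Sigma$, whereas Wasserstein distances depend on them. This raises the question studied here. *Which features of the two scale matrices determine the distance, and how do the row and column effects combine?* No improvement of the dimensional factor in (1) can answer it, since the distance can be small in infinite dimensions.

We show that the two effects multiply, and that each is a trace in which an eigenvalue is weighted by its rank. The resulting formula gives the order of $W_1$ and $W_2$ for all parameter values at which they are finite. A second result gives the exact leading constant for $W_2$ in terms of harmonic means of pairs of eigenvalues. To our knowledge, both statements are new even for the multivariate $t$ distribution with a general scale matrix.

Our upper bound uses a triangular (Knothe–Rosenblatt) coupling, and our lower bound uses nested spectral projections. Both devices appear in [2] for elliptical laws. The work here is to make the coupling explicit for matrices, to prove a sharp $W_1$ lower bound for every projection, and to show that the two bounds match.

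Notation is fixed in Section 2, the results are stated in Section 3, and Section 4 gives the examples. The proofs are in Section 5 and rely on four lemmas collected in Appendix A.

## 2. Definitions and notation

Write $[d]=\{1,\dots,d\}$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $\nabla_{ij}=\partial/\partial X_{ij}$. The letters $c,C$ denote positive universal constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also universal unless stated otherwise. The symbol $O_{L^p}(a)$ denotes a random variable with $L^p$ norm $O(a)$. Divided differences are written $g[x,y]=\{g(x)-g(y)\}/(x-y)$, with $g[x,x]=g'(x)$.

Let $\mathfrak Z$ be a $\nu\times d$ matrix of independent standard normal variables. Let $\mathfrak Y$ be a *standard $T$ matrix* of real degree $n>0$, that is, a random matrix with density proportional to
$$|I_\nu+n^{-1}YY^\top|^{-(n+\nu+d-1)/2}.\tag{2}$$
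Then $\tau_n$ and $\gamma$ are the laws of $\Psi^{1/2}\mathfrak Y\Sigma^{1/2}$ and $\Psi^{1/2}\mathfrak Z\Sigma^{1/2}$, where $\Psi,\Sigma$ are positive definite. This is the normalization of [6].

We use the following classical facts [7, Chapter 4]. The law of $\mathfrak Y$ is invariant under left and right orthogonal transformations. Its transpose and its submatrices are standard $T$ matrices of degree $n$, so each entry has Student's $t_n$ law. Finally,
$$\mathfrak Y\overset{\rm law}{=}\sqrt n\,\mathfrak Z\,\mathfrak W^{-1/2},\qquad \mathfrak W\sim\mathrm{Wishart}_d(n+d-1,I_d)\text{ independent of }\mathfrak Z.\tag{3}$$

Let $\psi_1\ge\dots\ge\psi_\nu$ and $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $\Psi$ and $\Sigma$, and put $\|A\|_*^2=\sum_{i,j}\psi_i\sigma_jA_{ij}^2$. By orthogonal invariance, the Wasserstein distance of order $p$ for the Frobenius norm is
$$W_p(\tau_n,\gamma)=\inf\big(\mathsf E\|\mathfrak Y-\mathfrak Z\|_*^p\big)^{1/p},$$
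where the infimum is over all couplings. The distance $W_1$ is denoted $d_{\rm W}$ in [6]. Define
$$D_n(\Psi)=\sum_{i}\frac{i}{n+i}\,\psi_i,\qquad H(\Psi)=\sum_{i\le k}\frac{\psi_i\psi_k}{\psi_i+\psi_k},\qquad K=H(\Psi)H(\Sigma)+\frac98\operatorname{tr}(\Psi)\operatorname{tr}(\Sigma).$$
The $(i,k)$ term of $H(\Psi)$ lies between $\psi_k/2$ and $\psi_k$. Therefore
$$nD_n(\Psi)\le\sum_i i\psi_i\le2H(\Psi)\le2\sum_i i\psi_i.\tag{4}$$

## 3. Main results

View $[\nu]\times[d]$ as a grid of cells, with row 1 at the top and column 1 on the left. An *$(i,j)$-path* enters through the top of column $j$, moves downward or leftward, and leaves through the left end of row $i$. In each cell that it visits, it either turns or goes straight. For $\xi\in\mathbb R^{\nu\times d}$, set $\zeta_e=(1+\xi_e^2)^{1/2}$ and
$$P_{ij}(\xi)=\sum_{(i,j)\text{-paths}}\ \prod_{\text{turning cells }e}\xi_e\prod_{\text{straight cells }e}\zeta_e.$$
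For instance, when $\nu=d=2$,
$$P(\xi)=\begin{pmatrix}\xi_{11}&\xi_{12}\zeta_{11}\\ \zeta_{11}\xi_{21}&\zeta_{12}\xi_{22}\zeta_{21}+\xi_{12}\xi_{11}\xi_{21}\end{pmatrix}.\tag{5}$$
Let $Q_m$ be the increasing map that sends the standard normal law to the $t_m$ law. Put $n_{ij}=n+i+j-2$ and define
$$F(X)=\sqrt n\,P(\xi),\qquad \xi_{ij}=Q_{n_{ij}}(X_{ij})/\sqrt{n_{ij}}.$$
The entry $F_{ij}(X)$ depends only on the entries of $X$ in $[i]\times[j]$, and its formula does not involve $\nu$ or $d$.

**Proposition 1** (Lattice path representation). *For every $n>0$, the map $F$ is a bijection of $\mathbb R^{\nu\times d}$, and $F(\mathfrak Z)$ is a standard $T$ matrix of degree $n$.*

**Remark 1.** The proof multiplies hyperbolic plane rotations. It is a noncompact version of Hurwitz's construction of Haar orthogonal matrices from independent angles. Related factorizations occur in the theory of Schur parameters [3] and in Neretin's work on Hua measures [12].

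The cost of this coupling is bounded, entry by entry, by a row factor times a column factor.

**Proposition 2** (Entrywise coupling bound). *For $n>2$ and all $i,j$,*
$$\mathsf E\{F_{ij}(\mathfrak Z)-\mathfrak Z_{ij}\}^2\le\frac{25n}{n-2}\cdot\frac{i}{n+i}\cdot\frac{j}{n+j}.$$

The first theorem shows that this single coupling has the optimal order in $W_2$ for all pairs of spectra at once.

**Theorem 1** (Product formula). *For all $\nu,d\in\mathbb N$ and all positive definite $\Psi,\Sigma$,*
$$c\,\frac{n}{n-1}\sqrt{D_n(\Psi)D_n(\Sigma)}\le W_1(\tau_n,\gamma)\le C\,\frac{n}{n-1}\sqrt{D_n(\Psi)D_n(\Sigma)},\qquad n>1,$$
$$c\,\sqrt{\frac{n}{n-2}D_n(\Psi)D_n(\Sigma)}\le W_2(\tau_n,\gamma)\le 5\sqrt{\frac{n}{n-2}D_n(\Psi)D_n(\Sigma)},\qquad n>2.$$

Outside these ranges of $n$, the respective distances are infinite. The second theorem identifies the leading constant for $W_2$.

**Theorem 2** (Exact constant). *For all $n\ge3$, all $\nu,d\in\mathbb N$ and all positive definite $\Psi,\Sigma$,*
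$$\left|\frac{n\,W_2(\tau_n,\gamma)}{\sqrt{H(\Psi)H(\Sigma)+\frac98\operatorname{tr}(\Psi)\operatorname{tr}(\Sigma)}}-1\right|\le C\,\frac{\nu+d+\log n}{n}.$$

**Remark 2.** In fixed dimension, the constant $K$ is what the usual linearization of $W_2$ by a negative Sobolev norm predicts [13]. Theorem 2 is uniform in the scales and allows $\nu d$ to be far larger than $n$, so its proof avoids expanding the density. Instead, it corrects $F$ by a flow that preserves the Gaussian law. Improving a transport map by a measure-preserving flow is the idea of Angenent, Haker and Tannenbaum [1].

**Remark 3.** For $W_1$ we determine the order but not the exact constant. The value of $c$ produced by the proof of Theorem 1 is very small and has not been optimized.

## 4. Examples

### 4.1. Example 1: Identity scales

We have $\nu^2/\{2(n+\nu)\}\le D_n(I_\nu)\le\nu^2/(n+\nu)$. For identity scales and $n\ge3$, it follows that
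$$W_1(\tau_n,\gamma)\asymp W_2(\tau_n,\gamma)\asymp\frac{\nu d}{\sqrt{(n+\nu)(n+d)}}.$$
These distances tend to zero exactly when $\nu d=o(n)$. Under the weaker condition $\nu+d=o(n)$, Theorem 2 gives
$$W_2(\tau_n,\gamma)\sim\frac{\sqrt{\nu d\{(\nu+1)(d+1)+18\}}}{4n}.$$

For general scales, $D_n(\Psi)\le\|\Psi\|_2\,\nu^2/n$. Thus the right-hand side of (1) can be divided by $2\nu d$, and the resulting bound holds for the larger distance $W_2$.

### 4.2. Example 2: Student processes and random fields

Let $\Psi,\Sigma$ be positive trace-class operators on Hilbert spaces, with eigenbases $(e_i)$ and $(f_j)$. Proposition 1 defines an infinite standard $T$ array $\mathfrak Y$. Let $\tau_n$ be the law of $\sum_{i,j}\sqrt{\psi_i\sigma_j}\,\mathfrak Y_{ij}\,e_i\otimes f_j$, and define $\gamma$ in the same way from $\mathfrak Z$.

When $d=1$ and $\Sigma=1$, $\tau_n$ is the law of a Student process [15], namely a Gaussian process multiplied by an independent copy of $(n/\chi^2_n)^{1/2}$. In infinite dimension this factor can be recovered from one sample path, so $\tau_n$ and $\gamma$ are mutually singular. The coupling that simply removes the factor has cost of order $n^{-1/2}$.

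**Proposition 3.** *Theorem 1 holds for trace-class $\Psi,\Sigma$. Moreover, as $n\to\infty$:*

*(i) If $\sum_i i\psi_i$ and $\sum_j j\sigma_j$ are finite, then $nW_2(\tau_n,\gamma)\to\sqrt K$.*

*(ii) If $\gamma$ is the law of Brownian motion in $L^2[0,1]$, with $d=1$ and $\Sigma=1$, then $W_2(\tau_n,\gamma)\sim\sqrt{\log n}/(\sqrt{8\pi}\,n)$.*

*(iii) If $\Psi$ and $\Sigma$ both equal the Brownian covariance, so that $\gamma$ is the law of the Brownian sheet in $L^2([0,1]^2)$, then $W_2(\tau_n,\gamma)\sim(\log n)/(4\pi n)$.*

The Brownian decay is critical. If $\psi_i=i^{-a}$, then $D_n(\Psi)$ has order $n^{1-a}$ for $1<a<2$, order $(\log n)/n$ for $a=2$, and order $1/n$ for $a>2$. The constants here depend on $a$.

## 5. Proofs

### Proof of Proposition 1

Regard the grid as a linear network. Cell $e$ receives a number $x$ from the right and a number $y$ from above. It sends $\zeta_ex+\xi_ey$ to the left and $\xi_ex+\zeta_ey$ downward. We have
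$$(\zeta_ex+\xi_ey)^2-(\xi_ex+\zeta_ey)^2=x^2-y^2.$$
When this identity is summed over all cells, the interior edges cancel. Hence the matrix $M$ that maps the right and top inputs of the grid to its left and bottom outputs satisfies $M^\top JM=J$, where $J=\operatorname{diag}(I_\nu,-I_d)$. It follows that $MJM^\top=J$.

The first $\nu$ rows of $M$ have the form $(A\ \ P)$ with $P=P(\xi)$, so $AA^\top=I_\nu+PP^\top$. Signals never move upward, so $A$ is lower triangular with $A_{ii}=\prod_j\zeta_{ij}$. Therefore
$$|I_\nu+PP^\top|=\prod_{i,j}\zeta_{ij}^2.\tag{6}$$

Every $(i,j)$-path stays in $[i]\times[j]$, and exactly one visits the cell $(i,j)$. That path turns at $(i,j)$ and goes straight in the cells of $\mathcal H_{ij}=\{(k,j):k<i\}\cup\{(i,l):l<j\}$. Thus
$$P_{ij}(\xi)=\xi_{ij}\prod_{e\in\mathcal H_{ij}}\zeta_e+\text{a function of the other entries of }\xi\text{ in }[i]\times[j].\tag{7}$$
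So $P$ is a triangular diffeomorphism of $\mathbb R^{\nu\times d}$, with Jacobian $\prod_{i,j}\zeta_{ij}^{\nu-i+d-j}$.

By (2) and (6), the density of $P^{-1}(\mathfrak Y/\sqrt n)$ is proportional to
$$\prod_{i,j}\zeta_{ij}^{-(n+\nu+d-1)+\nu-i+d-j}=\prod_{i,j}(1+\xi_{ij}^2)^{-(n_{ij}+1)/2}.$$
Under this density, the variables $\sqrt{n_{ij}}\,\xi_{ij}$ are independent with laws $t_{n_{ij}}$, as required. ∎

### Proof of Proposition 2

Put $p=n-2$, $m=n_{ij}=p+i+j$ and $\theta=\sqrt{n/p}$. The entry $Y=F_{ij}(\mathfrak Z)$ has variance $\theta^2$. Let $r$ be its correlation with $Z=\mathfrak Z_{ij}$. By (7) and independence,
$$\theta r=\mathsf E[YZ]=\sqrt{n/m}\;\mathsf E[ZQ_m(Z)]\prod_{e\in\mathcal H_{ij}}\mathsf E\zeta_e>0.$$
The lower bounds for $(\mathsf E\zeta_e)^2$ in Lemma 1(i) telescope along both arms of $\mathcal H_{ij}$. Together with Lemma 1(ii), they give
$$r^2\ge\frac pm\cdot\frac{m+3}{m+1}\cdot\frac{(m-1)^2}{(p+i)(p+j)}\ge\frac{p\{m-5/(m+1)\}}{(p+i)(p+j)}.$$
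Set $q=ij/\{(p+i)(p+j)\}$. Since $pm=(p+i)(p+j)-ij$ and $m\ge n$,
$$1-r\le1-r^2\le\Big(1+\frac{5p}{n+1}\Big)q=\frac{6n-9}{n+1}\,q.$$
Also, $(n-2)/(n-1)\le\theta^{-1}\le(n-1)/n$, so $(1-\theta^{-1})^2\le(n-1)^{-2}\le q$. Consequently,
$$\mathsf E(Y-Z)^2=\theta^2\{(1-\theta^{-1})^2+2\theta^{-1}(1-r)\}\le\theta^2q\Big\{1+\frac{6(n-1)(2n-3)}{n(n+1)}\Big\}.$$
To finish, use $q\le\big(\frac{n+1}{n-1}\big)^2\frac{ij}{(n+i)(n+j)}$ and
$$\Big(\frac{n+1}{n-1}\Big)^2+\frac{6(n+1)(2n-3)}{n(n-1)}\le9+13<25.\qquad∎$$

### Proof of Theorem 1

Multiply the bound of Proposition 2 by $\psi_i\sigma_j$ and sum. This gives the upper bound for $W_2$, and hence the upper bound for $W_1$ when $n\ge3$.

Let $\omega=\omega(\nu,d)$ be the $W_1$ distance for identity scales. Steps 1 and 2 show that
$$\omega(\nu,d)\ge\frac{c\,\nu d}{\sqrt{(n+\nu)(n+d)}},\qquad n>1.\tag{8}$$
Step 3 passes to general scales, and Step 4 treats $n\le3$. In Steps 1 and 2 we assume $\nu\ge d$, transposing if necessary, and $\varepsilon$ is the constant of Lemma 2.

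**Step 1: A spectral Stein identity.** The unordered singular values $s_1,\dots,s_d$ of $\mathfrak Z$, and those of $\mathfrak Y$, have joint density proportional to
$$\prod_as_a^{\nu-d}e^{-U(s_a)}\prod_{a<b}|s_a^2-s_b^2|.$$
Here $U'(s)=s$ for $\mathfrak Z$ and $U'(s)=(n+\beta^2)s/(n+s^2)$ for $\mathfrak Y$, where $\beta=\sqrt{\nu+d-1}$.

Put $r=\varepsilon\sqrt d/2$. Choose a smooth, odd, nondecreasing function $g$ with $g=0$ on $[0,\beta]$, $g=1$ on $[\beta+r,\infty)$, $|g'|\le C/\sqrt d$ and $|g''|\le C/d$. Let $\ell(s)=s-(\nu-d)/s$. For a matrix $X$ with singular values $s_a$, define
$$h(X)=\sum_a\{\ell(s_a)g(s_a)-g'(s_a)\}-\sum_{a<b}\{g[s_a,s_b]+g[s_a,-s_b]\}.$$
Multiply the density by $g(s_a)$, differentiate in $s_a$, integrate, and sum over $a$. There are no boundary terms, because $g$ vanishes near zero and the density vanishes at infinity. This gives $\mathsf Eh=\mathsf E\sum_ag(s_a)\{s_a-U'(s_a)\}$ under either law. That is,
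$$\mathsf Eh(\mathfrak Z)=0,\qquad \mathsf Eh(\mathfrak Y)=\mathsf E\sum_ag(s_a)\frac{s_a(s_a^2-\beta^2)}{n+s_a^2}.\tag{9}$$

We next bound the Lipschitz constant of $h$. On $[\beta,\infty)$ we have $0\le\ell'\le2$, and $0\le\ell(\beta)=(2d-1)/\beta\le\sqrt{2d}$. Hence $|(\ell g)'|\le C$. Each partial derivative of $g[x,y]$ is at most $\|g''\|_\infty/2$ in absolute value. Thus $|\partial h/\partial s_a|\le C$ for every $a$. The vector of ordered singular values is a 1-Lipschitz function of $X$ by Mirsky's inequality, so $h$ is $C\sqrt d$-Lipschitz.

The function $f(X)=\sum_a(s_a-\beta-r)_+$ is $\sqrt d$-Lipschitz. Lemma 2 with $\alpha=\nu$ gives $\mathsf Ef(\mathfrak Z)\ge\varepsilon dr$. Every term of the sum in (9) is nonnegative, and $s(s+\beta)/(n+s^2)\ge\nu/(n+\nu)$ for $s\ge\beta$. Therefore
$$C\sqrt d\,\omega\ge\mathsf Eh(\mathfrak Y)\ge\frac{\nu}{n+\nu}\mathsf Ef(\mathfrak Y)\ge\frac{\nu}{n+\nu}\big(\varepsilon dr-\sqrt d\,\omega\big).$$
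Rearranging gives
$$\omega\ge c\,\nu d/(n+\nu).\tag{10}$$

**Step 2: Tall matrices.** Let $\Delta(X)$ be the Frobenius distance from $X$ to the set $\{A:A^\top A=\nu I_d\}$. This function is 1-Lipschitz. The singular value decomposition gives
$$\mathsf E\Delta(\mathfrak Z)^2\le\mathsf E\sum_a(s_a-\sqrt\nu)^2\le\nu^{-1}\mathsf E\|\mathfrak Z^\top\mathfrak Z-\nu I_d\|_F^2=d(d+1)\le2d^2.$$

Represent $\mathfrak Y$ as in (3). Let $\lambda_a$ and $e_a$ be the eigenvalues and orthonormal eigenvectors of $\mathfrak W$, and put $\mathcal I=\{a:\sqrt{\lambda_a}\ge\sqrt n+\varepsilon\sqrt d\}$. Every $A$ in the set above has $\|Ae_a\|=\sqrt\nu$. Hence
$$\Delta(\mathfrak Y)\ge\Big\{\sum_a(\sqrt\nu-\|\mathfrak Ye_a\|)^2\Big\}^{1/2}\ge d^{-1/2}\sum_{a\in\mathcal I}(\sqrt\nu-\|\mathfrak Ye_a\|).$$
Now $\mathsf E[\|\mathfrak Ye_a\|\mid\mathfrak W]\le\sqrt{n\nu/\lambda_a}$, and Lemma 2 with $\alpha=n+d-1$ gives $\mathsf E|\mathcal I|\ge\varepsilon d$. It follows that
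$$\omega\ge\mathsf E\Delta(\mathfrak Y)-\mathsf E\Delta(\mathfrak Z)\ge d\Big\{\varepsilon^2\sqrt{\frac{\nu}{2(n+d)}}-\sqrt2\Big\}.$$
This proves (8) when $\nu\ge16\varepsilon^{-4}(n+d)$. Otherwise $n+\nu\le C(n+d)$, and (8) follows from (10).

**Step 3: General scales.** Put $a_k=\psi_k-\psi_{k+1}\ge0$ and $b_l=\sigma_l-\sigma_{l+1}\ge0$, with $\psi_{\nu+1}=\sigma_{d+1}=0$. If $A^{(k,l)}$ is the upper left $k\times l$ corner of $A$, then
$$\|A\|_*^2=\sum_{k,l}a_kb_l\|A^{(k,l)}\|_F^2.$$
For any coupling, Jensen's inequality for the weighted Euclidean norm and (8) give
$$(\mathsf E\|\mathfrak Y-\mathfrak Z\|_*)^2\ge\sum_{k,l}a_kb_l\,\omega(k,l)^2\ge c\sum_k\frac{a_kk^2}{n+k}\sum_l\frac{b_ll^2}{n+l}\ge c\,D_n(\Psi)D_n(\Sigma).$$
The last inequality uses $k^2/(n+k)\ge\sum_{i\le k}i/(n+i)$. Since $W_2\ge W_1$, both lower bounds follow for $n\ge3$.

**Step 4: The range $1<n\le3$.** Put $t=\sqrt{\operatorname{tr}(\Psi)\operatorname{tr}(\Sigma)}$. In this range, $t/4\le\sqrt{D_n(\Psi)D_n(\Sigma)}\le t$. For $n>2$, comparing second moments gives $W_2\ge(\sqrt{n/(n-2)}-1)t$, which is the required lower bound.

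For $W_1$, let
$$m_n=\mathsf E|\mathfrak Y_{11}|=\frac{2\sqrt n\,\Gamma((n+1)/2)}{\sqrt\pi\,(n-1)\Gamma(n/2)}.$$
Jensen's inequality gives $\mathsf E(n/\chi^2_n)^{1/2}>1$, so $m_n>\sqrt{2/\pi}$. Thus $(n-1)(m_n-\sqrt{2/\pi})$ extends to a positive continuous function on $[1,3]$. For any coupling,
$$\mathsf E\|\mathfrak Y-\mathfrak Z\|_*\ge\big\|(\mathsf E|\mathfrak Y_{ij}-\mathfrak Z_{ij}|)_{i,j}\big\|_*\ge t\,(m_n-\sqrt{2/\pi})\ge\frac{ct}{n-1}.$$

For the upper bound, average over left and right rotations and apply Jensen's inequality. This gives $\mathsf E\|\mathfrak Y\|_*\le t\,\mathsf E\|\mathfrak Y\|_F/\sqrt{\nu d}$. If $z$ is standard normal in $\mathbb R^k$ and $v=z/\|z\|$, then the singular value decomposition and Jensen's inequality give
$$\mathsf E\|Av\|=\mathsf E\|Az\|/\mathsf E\|z\|\ge\sqrt{2/(\pi k)}\,\|A\|_F.$$
Applying this once on each side of $\mathfrak Y$ yields $m_n\ge(2/\pi)\mathsf E\|\mathfrak Y\|_F/\sqrt{\nu d}$. Hence
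$$W_1\le\mathsf E\|\mathfrak Y\|_*+\mathsf E\|\mathfrak Z\|_*\le(\pi m_n/2+1)\,t\le\frac{Ct}{n-1}.\qquad∎$$

### Proof of Theorem 2

Write $N=\nu+d$ and $W_2=W_2(\tau_n,\gamma)$. By Theorem 1 and (4),
$$\sum_{i,j}ij\,\psi_i\sigma_j\le4K,\qquad W_2\le C\sqrt K/n.\tag{11}$$
The second inequality proves the theorem when $n<200N$. From now on, assume $n\ge200N$.

**Step 1: Two vector fields with the same divergence.** The Wick product ${:}X_{e_1}\cdots X_{e_m}{:}$ is obtained by replacing each power $X_e^a$ in the monomial by the monic Hermite polynomial of degree $a$ in $X_e$; see [9, Chapter 3]. Wick products are differentiated like monomials, and the operator $X_e-\nabla_e$ inserts one more factor $X_e$. For a matrix field $V$, put $\delta V=\sum_{i,j}(X_{ij}-\nabla_{ij})V_{ij}$.

Given arrays $p,q$ with $p_{ik}+p_{ki}=q_{jl}+q_{lj}=1$, define
$$V_{ij}(X)=X_{ij}+\sum_{k,l}p_{ik}q_{jl}\,{:}X_{kj}X_{kl}X_{il}{:}.$$
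The polynomial $R_{ikjl}={:}X_{ij}X_{kj}X_{kl}X_{il}{:}$ is symmetric in $(i,k)$ and in $(j,l)$. Therefore
$$\delta V=G:=\sum_{i,j}(X_{ij}^2-1)+\frac14\sum_{i,k,j,l}R_{ikjl},\tag{12}$$
whatever the choice of $p$ and $q$. We use two choices.

The first is $p_{ik}=\mathbf 1_{k<i}+\frac12\mathbf 1_{k=i}$, with the same rule for $q$. It gives
$$V^\triangle_{ij}=\frac{X_{ij}^3+X_{ij}}4+\frac{X_{ij}}2\sum_{e\in\mathcal H_{ij}}(X_e^2-1)+\sum_{k<i,\,l<j}X_{kj}X_{kl}X_{il}.\tag{13}$$
By orthogonality, $\mathsf EV^\triangle_{ij}(\mathfrak Z)^2\le2ij$, so $\mathsf E\|V^\triangle(\mathfrak Z)\|_*^2\le8K$.

The second choice, used in the rest of the proof, is $p_{ik}=\psi_k/(\psi_i+\psi_k)$ and $q_{jl}=\sigma_l/(\sigma_j+\sigma_l)$. Call the resulting field $V^\star$. The arrays $\psi_ip_{ik}$ and $\sigma_jq_{jl}$ are symmetric. Hence $\nabla_{ij}u=\psi_i\sigma_jV^\star_{ij}$, where
$$u(X)=\frac12\sum_{i,j}\psi_i\sigma_j(X_{ij}^2-1)+\frac14\sum_{i,k,j,l}\psi_i\sigma_jp_{ik}q_{jl}R_{ikjl}.$$
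Under the standard Gaussian law, integration by parts gives $\mathsf E[(X_{ij}^2-1)G]=2$ and
$$\mathsf E[R_{ikjl}G]=\nabla_{ij}\nabla_{kj}\nabla_{kl}\nabla_{il}G=\kappa_{ikjl}:=(1+\mathbf 1_{i=k})(1+\mathbf 1_{j=l})+2\,\mathbf 1_{i=k}\mathbf 1_{j=l}.$$
One more integration by parts and (12) yield
$$\mathsf E\|V^\star(\mathfrak Z)\|_*^2=\mathsf E[uG]=\sum_{i,j}\psi_i\sigma_j+\frac14\sum_{i,k,j,l}\psi_i\sigma_jp_{ik}q_{jl}\kappa_{ikjl}=K.\tag{14}$$

**Step 2: The upper bound.** Let $B=V^\star-V^\triangle$. By (12), $\langle X,B(X)\rangle_F=\operatorname{div}B(X)$, which is a polynomial of degree at most two. Gronwall's inequality applied to $\|X\|_F^2$ shows that the flow $\Theta_t$ of $B$ exists for all times. The same identity says that $\operatorname{div}(e^{-\|X\|_F^2/2}B)=0$. So $\mathfrak Z_t=\Theta_t(\mathfrak Z)$ is standard normal for every $t$. By Lemma 4, every polynomial $f$ of degree at most three satisfies
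$$\|f(\mathfrak Z_t)-f(\mathfrak Z)\|_{L^2}\le\int_0^t\|\langle B,\nabla f\rangle_F(\mathfrak Z_s)\|_{L^2}\,\mathrm ds\le CNt\,\|f(\mathfrak Z)\|_{L^2}.\tag{15}$$

Put $\mathfrak Z'=\mathfrak Z_{1/n}$ and $\mathfrak Y=F(\mathfrak Z')$, which is a standard $T$ matrix. Then
$$\begin{aligned}\mathfrak Y-\mathfrak Z-\frac{V^\star(\mathfrak Z)}n={}&\Big\{F(\mathfrak Z')-\mathfrak Z'-\frac{V^\triangle(\mathfrak Z')}n\Big\}+\frac{V^\triangle(\mathfrak Z')-V^\triangle(\mathfrak Z)}n\\&+\int_0^{1/n}\{B(\mathfrak Z_t)-B(\mathfrak Z)\}\,\mathrm dt.\end{aligned}$$
Each of the three terms is at most $CN\sqrt K/n^2$ in the norm $(\mathsf E\|\cdot\|_*^2)^{1/2}$. For the first, this follows from Lemma 3 and (11). For the other two, apply (15) to each entry and use the bounds of Step 1. Together with (14), we obtain
$$W_2\le(1+CN/n)\sqrt K/n.$$

**Step 3: Two properties of $u$.** The first property is
$$\mathsf Eu(\mathfrak Y)\ge K/n.\tag{16}$$
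We have $\mathsf E(\mathfrak Y_{ij}^2-1)=2/(n-2)\ge2/n$. In view of (14), it remains to check that $\mathsf ER_{ikjl}(\mathfrak Y)\ge\kappa_{ikjl}/n$.

If $i=k$ or $j=l$, the entries involved lie in one row or one column. That row or column is distributed as a standard normal vector times $\sqrt S$, with $S=n/\chi_n^2$ independent of it. Hence
$$\mathsf ER_{ikjl}(\mathfrak Y)=\frac{\kappa_{ikjl}}2\,\mathsf E(S-1)^2=\frac{\kappa_{ikjl}(n+4)}{(n-2)(n-4)}.$$
Otherwise $\kappa_{ikjl}=1$, and (5) gives
$$\mathsf ER_{ikjl}(\mathfrak Y)=n^2\,\mathsf E[\xi_{11}^2\zeta_{11}^2]\,\mathsf E\xi_{12}^2\,\mathsf E\xi_{21}^2=\frac{n^2}{(n-1)(n-2)(n-4)}.$$
This proves (16).

The second property is the Hessian bound
$$D^2u(X)[A,A]\le\big(1+\tfrac54\|X\|_2^2\big)\|A\|_*^2.\tag{17}$$
Expand the Wick products in $u$. The quadratic part contributes
$$\sum_{i,j}\psi_i\sigma_j\Big(\frac34-\frac12\sum_kp_{ik}-\frac12\sum_lq_{jl}\Big)A_{ij}^2\le\|A\|_*^2.$$
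Put $\tilde A_{ij}=\sqrt{\psi_i\sigma_j}A_{ij}$ and $\Pi_{ik}=\sqrt{\psi_i\psi_k}/(\psi_i+\psi_k)$, and define $\Pi'$ in the same way from $\Sigma$. The quartic part contributes
$$\sum_{i,k,j,l}\Big(\tilde A_{ij}\tilde A_{kj}\Pi_{ik}q_{jl}X_{il}X_{kl}+\tilde A_{ij}\tilde A_{il}\Pi'_{jl}p_{ik}X_{kj}X_{kl}+\tilde A_{ij}\tilde A_{kl}\Pi_{ik}\Pi'_{jl}X_{il}X_{kj}\Big).$$
The matrices $\Pi$ and $\Pi'$ have diagonal entries $1/2$. They are nonnegative definite because $1/(x+y)=\int_0^\infty e^{-tx}e^{-ty}\,\mathrm dt$. By Schur's theorem [8, Section 5.5], entrywise multiplication by a nonnegative definite matrix multiplies the spectral norm by at most its largest diagonal entry.

For fixed $j$, the matrix $(\sum_lq_{jl}X_{il}X_{kl})_{i,k}$ has norm at most $\|X\|_2^2$. So the first of the three sums is at most $\frac12\|X\|_2^2\|A\|_*^2$, and the second obeys the same bound. The matrix $(X_{il}X_{kj})_{(i,j),(k,l)}$ represents the map $M\mapsto XM^\top X$, so it also has norm at most $\|X\|_2^2$. Schur's theorem with $\Pi\otimes\Pi'$ bounds the third sum by $\frac14\|X\|_2^2\|A\|_*^2$. This proves (17).

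**Step 4: The lower bound.** Let $(\mathfrak Y,\mathfrak Z)$ be an optimal coupling for $W_2$, and put $\Lambda=1+\|\mathfrak Y\|_2^2+\|\mathfrak Z\|_2^2$. Note that $\mathsf Eu(\mathfrak Z)=0$. Taylor's formula, the Cauchy–Schwarz inequality, (14), (16) and (17) give
$$K/n\le\mathsf E\{u(\mathfrak Y)-u(\mathfrak Z)\}\le\sqrt K\,W_2+\mathsf E\big[\Lambda\|\mathfrak Y-\mathfrak Z\|_*^2\big].\tag{18}$$

To control $\Lambda$, we use [4, Theorem II.13]. For $a\ge b$, the singular values of a standard normal $a\times b$ matrix lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$. By additivity of Wishart laws, the matrix $\mathfrak W$ in (3) can be written as a $\mathrm{Wishart}_d(\lfloor n\rfloor-1,I_d)$ matrix plus a nonnegative definite matrix. Its smallest eigenvalue is therefore at least $n/4$ with probability at least $1-2e^{-cn}$.

Taking $t=4\sqrt{\log n}$ for the Gaussian factors, we find that $\mathsf P(\Lambda>L)\le Cn^{-8}$ for some $L\le C(N+\log n)$. All entries have uniformly bounded eighth moments. Hence $\Lambda$ and $\|\mathfrak Y-\mathfrak Z\|_*^2$ have $L^4$ norms at most $Cn^2$ and $CK$, respectively. By Hölder's inequality and (11),
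$$\mathsf E\big[\Lambda\|\mathfrak Y-\mathfrak Z\|_*^2\big]\le LW_2^2+Cn^2K\,\mathsf P(\Lambda>L)^{1/2}\le C(N+\log n)K/n^2.$$
Substituting in (18) gives $nW_2/\sqrt K\ge1-C(N+\log n)/n$. ∎

### Proof of Proposition 3

A superscript $(m)$ will indicate that only the first $m$ eigenvalues on each side are kept. The moment bound in Step 4 of the proof of Theorem 1 depends on the scales only through their traces, and so does the second moment. Hence the truncated laws converge to the full laws in $W_p$, for $p\in\{1,2\}$ and $n>p$. Theorem 1 passes to the limit.

For $n\ge3$, we claim that
$$0\le W_2^2-(W_2^{(m)})^2\le75\big\{D_n(\Psi)D_n(\Sigma)-D_n(\Psi^{(m)})D_n(\Sigma^{(m)})\big\}.\tag{19}$$
The first inequality follows by projection. For the second, take an optimal coupling $(\mathfrak Y^{(m)},\mathfrak Z^{(m)})$ of the corners. Extend $F^{-1}(\mathfrak Y^{(m)})$ and $\mathfrak Z^{(m)}$ by the same independent normal variables, and apply $F$ to the first array. The corner coupling is unchanged, and Proposition 2 applies to every other entry.

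Part (i) follows from (4), (19) and Theorem 2, by letting $n\to\infty$ and then $m\to\infty$.

For the Brownian covariance, $\psi_i=\pi^{-2}(i-\frac12)^{-2}$. Take $m=\lfloor n/\log n\rfloor$. Then
$$H(\Psi^{(m)})=\frac1{\pi^2}\sum_{i\le k\le m}\frac1{(i-\frac12)^2+(k-\frac12)^2}\sim\frac1{\pi^2}\sum_{k\le m}\frac{\pi}{4k}\sim\frac{\log n}{4\pi}.$$
Moreover, $nD_n(\Psi)=O(\log n)$ and $n\{D_n(\Psi)-D_n(\Psi^{(m)})\}=O(\log\log n)$. In both (ii) and (iii), the right-hand side of (19) is therefore $o(K^{(m)}/n^2)$. Theorem 2 gives $W_2\sim\sqrt{K^{(m)}}/n$. Since $H(1)=1/2$, both claims follow. ∎

## Appendix A. Technical lemmas

Lemma 1 concerns the univariate Student law. Part (iii) is an $L^4$ form of the classical Cornish–Fisher expansion, and its proof uses a transformation studied by Wallace [16].

**Lemma 1.** *Let $m>2$, let $Z$ be standard normal, and put $T=Q_m(Z)$ and $\mu_m=\mathsf E(1+T^2/m)^{1/2}$. Then:*

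*(i) $m/(m-1)\le\mu_m^2\le(m-1)/(m-2)$.*

*(ii) $\mathsf E[ZT]\ge\sqrt{(m+3)/(m+1)}$.*

*(iii) $T=Z+(Z^3+Z)/(4m)+O_{L^4}(m^{-2})$ for $m\ge10$.*

**Proof.** (i) The upper bound is Jensen's inequality. Let $c_m=\int_{\mathbb R}(1+x^2)^{-(m+1)/2}\,\mathrm dx$. Then $\mu_m=c_{m-1}/c_m$, so $\mu_m\mu_{m+1}=c_{m-1}/c_{m+1}=m/(m-1)$. The upper bound for $\mu_{m+1}$ now gives the lower bound for $\mu_m$.

(ii) The score $\varrho(t)=(m+1)t/(m+t^2)$ satisfies $\mathsf E\varrho(T)^2=(m+1)/(m+3)$. Integration by parts, justified by monotonicity and Tonelli's theorem, gives $\mathsf E[ZT]=\mathsf EQ_m'(Z)$ and
$$\mathsf E[1/Q_m'(Z)]=\mathsf E(Q_m^{-1})'(T)=\mathsf E[Z\varrho(T)]\le\sqrt{(m+1)/(m+3)}.$$
The claim follows from $\mathsf E[Q_m'(Z)]\,\mathsf E[1/Q_m'(Z)]\ge1$.

(iii) Substitute $t=\operatorname{sgn}(x)\sqrt{m(e^y-1)}$, where $y=x^2/(m-\frac12)$. The $t_m$ density becomes proportional to $e^{-x^2/2}w(x)$, with $w(x)=\{(y/2)/\sinh(y/2)\}^{1/2}$. The function $w$ decreases in $|x|$ and satisfies $e^{-y^2/48}\le w\le1$.

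By symmetry, consider $z\ge0$, and let $x$ correspond to $t=Q_m(z)$. Then
$$\frac{\mathsf P(Z>z)}{\mathsf P(Z>x)}=\frac{\mathsf E[w(Z)\mid Z>x]}{\mathsf Ew(Z)}\in\big[e^{-C(1+x^4)/m^2},\,1\big].$$
The lower bound here is Jensen's inequality. The normal hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$, so $0\le z-x\le C(1+z^4)/m^2$. Finally,
$$t=x\Big(1-\frac1{2m}\Big)^{-1/2}\Big\{1+\frac y4+O(y^2e^{y/2})\Big\}=z+\frac{z^3+z}{4m}+O\big(m^{-2}(1+z^6)e^{z^2/m}\big).$$
Taking $L^4$ norms proves the claim. ∎

Lemma 2 shows that a fixed proportion of Wishart eigenvalues lies well above the center of the spectrum, in every dimension.

**Lemma 2.** *Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of a $\mathrm{Wishart}_d(\alpha,I_d)$ matrix, where $\alpha\ge d$ is real. With $\varepsilon=10^{-5}$,*
$$\mathsf E\,\#\big\{a:\sqrt{\lambda_a}\ge\sqrt{\alpha+d}+\varepsilon\sqrt d\big\}\ge\varepsilon d.$$

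**Proof.** The joint density is proportional to $\prod_a\lambda_a^{(\alpha-d-1)/2}e^{-\lambda_a/2}\prod_{a<b}|\lambda_a-\lambda_b|$. Put $M=\alpha+d+1$, $x_a=\lambda_a-M$ and $S=\sum_a\lambda_a\sim\chi^2_{\alpha d}$. For a polynomial $f$, integrating by parts against $\lambda_a^2f(\lambda_a)$ and summing over $a$ gives
$$\mathsf E\sum_a\lambda_ax_af(\lambda_a)=2\,\mathsf E\sum_{a\le b}\lambda_a\lambda_b\,f[\lambda_a,\lambda_b].$$
Define a random variable $x$ by $\mathsf E\varphi(x)=(\alpha d)^{-1}\mathsf E\sum_a\lambda_a\varphi(x_a)$. The choices $f=1$ and $f(\lambda)=\lambda-M$ give
$$\mathsf Ex=0,\qquad v:=\mathsf Ex^2=\alpha d+\alpha+d+3\le6\alpha d.$$
For $f(\lambda)=(\lambda-M)^3$, the divided difference is at most $\frac32(x_a^2+x_b^2)$. Hence
$$\mathsf E\sum_a\lambda_ax_a^4\le6\,\mathsf E\Big[S\sum_a\lambda_ax_a^2\Big]\le6(\mathsf ES^3)^{1/2}\Big(\mathsf E\sum_a\lambda_ax_a^4\Big)^{1/2}.$$
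It follows that $\mathsf Ex^4\le36(\alpha d+2)(\alpha d+4)\le36v^2$.

Hölder's inequality now gives $\mathsf Ex_+=\frac12\mathsf E|x|\ge\sqrt v/12$. By the Cauchy–Schwarz inequality, $\mathsf P(x\ge\sqrt v/24)\ge1/576$. Markov's inequality gives $\mathsf P(x>15\sqrt v)\le36/15^4<1/1152$. Thus $x\in[\sqrt v/24,15\sqrt v]$ with probability at least $1/1152$.

If $x_a$ lies in this interval, then $\lambda_a\le40\alpha$ and
$$\sqrt{\lambda_a}-\sqrt M=\frac{x_a}{\sqrt{\lambda_a}+\sqrt M}\ge\frac{\sqrt d}{216}.$$
By the definition of $x$, the expected number of such indices is at least $d/(40\cdot1152)$. ∎

Lemma 3 identifies the field (13) as the first-order term of the map $F$.

**Lemma 3.** *If $n\ge10$ and $i+j\le n$, then*
$$F_{ij}(\mathfrak Z)=\mathfrak Z_{ij}+n^{-1}V^\triangle_{ij}(\mathfrak Z)+O_{L^2}\big(\sqrt{ij}\,(i+j)/n^2\big).$$

**Proof.** Put $s=(i+j)/n$, so the required error is $O(\sqrt{ij}\,s/n)$. Let $e\in[i]\times[j]$. Lemma 1(iii) and the inequality $|\zeta_e-1-\xi_e^2/2|\le\xi_e^4/8$ give
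$$Q_{n_e}(\mathfrak Z_e)=\mathfrak Z_e+\frac{\mathfrak Z_e^3+\mathfrak Z_e}{4n}+O_{L^4}\Big(\frac sn\Big),\quad \sqrt n\,\xi_e=\mathfrak Z_e+O_{L^4}(s),\quad \zeta_e=1+\frac{\mathfrak Z_e^2}{2n}+O_{L^2}\Big(\frac sn\Big).\tag{20}$$
Also $\mathsf E\xi_e^2\le1/(n-2)$. By independence and telescoping, a product of at most $i+j$ distinct factors $\zeta_e$ equals $1+O_{L^2}(s)$.

There are $\binom{i-1}r\binom{j-1}r$ paths with $2r+1$ turns. The term of a path is odd in the variables at its turns and even in all the others. Terms of distinct paths are therefore orthogonal.

*Paths with at least five turns.* Their total contribution has second moment at most
$$C\sum_{r\ge2}\frac{(ij)^r}{r!^2\,(n-2)^{2r}}\le\frac{C(ij)^2}{n^4}.$$
This is small enough, because $\sqrt{ij}\le i+j$.

*Paths with three turns.* By (20), the path that turns at $(k,j)$, $(k,l)$ and $(i,l)$ contributes $n^{-1}\mathfrak Z_{kj}\mathfrak Z_{kl}\mathfrak Z_{il}+O_{L^2}(s/n)$. The errors have the same parities as the terms. They are thus orthogonal, and their sum is $O_{L^2}(\sqrt{ij}\,s/n)$.

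*The path with one turn.* Its contribution is
$$\rho\,Q_{n_{ij}}(\mathfrak Z_{ij})\prod_{e\in\mathcal H_{ij}}(1+\eta_e),\qquad \eta_e=\frac{\zeta_e}{\mathsf E\zeta_e}-1,\qquad \rho=\sqrt{\frac n{n_{ij}}}\prod_{e\in\mathcal H_{ij}}\mathsf E\zeta_e.$$
Lemma 1(i) gives $\mu_m^2=\frac{m+1}m\{1+O(m^{-2})\}$. After telescoping,
$$\rho^2=\frac{n\,n_{ij}}{(n+i-1)(n+j-1)}\{1+O(s/n)\}=1+O(ij/n^2).$$
The variables $\eta_e$ are independent and centered. By (20), $\eta_e=(\mathfrak Z_e^2-1)/(2n)+O_{L^2}(s/n)$, where the errors are also independent and centered. In the expansion of $\prod_e(1+\eta_e)$, the terms of degree at least two have total second moment $O((i+j)^2/n^4)$. Hence
$$\prod_{e\in\mathcal H_{ij}}(1+\eta_e)=1+\frac1{2n}\sum_{e\in\mathcal H_{ij}}(\mathfrak Z_e^2-1)+O_{L^2}\big(\sqrt{i+j}\,s/n\big).$$
Multiply this by the independent factor $\rho\,Q_{n_{ij}}(\mathfrak Z_{ij})$, and use (20) and $i+j\le2ij$. Up to the required error, the result is $\mathfrak Z_{ij}$ plus $n^{-1}$ times the first two terms of (13). ∎

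Lemma 4 controls the flow used in the proof of Theorem 2.

**Lemma 4.** *Let $B_{ij}(X)=\sum_{k,l}b_{ikjl}\,{:}X_{kj}X_{kl}X_{il}{:}$ with $|b_{ikjl}|\le1$. Then every polynomial $f$ of degree at most three satisfies*
$$\|\langle B,\nabla f\rangle_F(\mathfrak Z)\|_{L^2}\le C(\nu+d)\,\|f(\mathfrak Z)\|_{L^2}.$$

**Proof.** Regard $b$ as a tensor indexed by four cells. It equals $b_{ikjl}$ at $((i,j),(k,j),(k,l),(i,l))$ and is zero elsewhere. Splitting the four slots into two nonempty groups turns $b$ into a matrix. For a split into one and three slots, its largest absolute row and column sums are at most $\nu d$ and $1$. For a split into two and two, both are at most $\max(\nu,d)$. By the Schur test, each of these matrices has spectral norm at most $\nu+d$.

Wick polynomials of different degrees are orthogonal. We may therefore assume that
$$f=\sum a_{e_1\dots e_m}\,{:}X_{e_1}\cdots X_{e_m}{:}$$
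with $a$ symmetric and $1\le m\le3$. Then $\|f(\mathfrak Z)\|_{L^2}=\sqrt{m!}\,|a|$, where $|a|$ is the Euclidean norm.

By Wick's product formula [9, Chapter 3], $\sum_eB_e\nabla_ef$ is a sum of a bounded number of Wick polynomials of degree at most five. The coefficient tensor of each is obtained by contracting $r$ slots of $b$ with $r$ slots of $a$, where $1\le r\le m\le3$. At least one slot of $b$ is contracted and at least one is left free. So this tensor has Euclidean norm at most $(\nu+d)|a|$, and the corresponding polynomial has $L^2$ norm at most $\sqrt{5!}\,(\nu+d)|a|$. ∎
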